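# On the Cost of Covariance Thresholding in Minimum Variance Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding the sample covariance of $n$ sensors and $J$ time points at level $\tau=c\sqrt{\log(n)/J}$ has been recommended for localizing weak sources in magnetoencephalography (MEG). We determine the limits of this approach for independent Gaussian observations, white noise of known level and bounded lead fields. When $J\gg n\log n$, the thresholded matrix is locally asymptotically normal at the no-source model. For $c>0$ it keeps only an explicit fraction, of order $n^{-c^2/2}\sqrt{\log n}$, of the off-diagonal information. This gives a lower bound for every procedure that uses only that matrix. We then study one source in a spherical head, with sensors covering the sphere, a fixed fine grid and $J\gg n^4\log n$. The thresholded beamformer finds a source of power $s\gg\tau$, but misses it with probability tending to one when $\tau/\log n\ll s\le\tau$. For $c\le\sqrt2$ it succeeds again on a range of weaker sources. The standard beamformer succeeds whenever $s\gg1/(n\sqrt J)$.

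**Keywords:** MEG neuroimaging, vector-beamforming, covariance thresholding, local asymptotic normality, localization bias

## 1. Introduction

MEG measures the magnetic field of neuronal currents at $n$ sensors outside the head. Given candidate locations $r_1,\dots,r_p$, the readings are modelled as

$$\mathbf Y(t_j)=\sum_{k=1}^pH_k\mathbf m_k(t_j)+\varepsilon(t_j),\qquad 1\le j\le J, \tag{1.1}$$

where $H_k$ is a known $n\times d$ lead field matrix, $\mathbf m_k$ is the moment at $r_k$ and $\varepsilon$ is sensor noise. The linearly constrained minimum variance beamformer (Van Veen et al., 1997) turns an estimate of the sensor covariance into an activity index at each location. The peak of this index estimates the source position.

Zhang et al. (2014) and Zhang and Liu (2015) proposed to use the thresholded covariance estimator of Bickel and Levina (2008) for this purpose. For sources of fixed power and $J\gg n^4\log n$, Theorem 6 of Zhang and Liu bounds the sampling error of the estimated source covariance by $O_p(n^2\sqrt{\log(n)/J})$. Their case for thresholding rests on simulations, which suggest three further conclusions:

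- Thresholding improves localization when the signal-to-noise ratio (SNR) is low.
- A rule called **mi**, which picks the threshold giving the lowest peak, can outperform the opposite rule **ma**.
- Hard thresholding can outperform generalized thresholding, although the latter may estimate the covariance better.

Their theorem does not cover weak sources, and so does not decide any of these points.

Related questions have been studied in high-dimensional statistics. Covariance thresholding helps to recover sparse principal components (Deshpande and Montanari, 2016), but MEG lead fields are dense. Liao et al. (2021) computed the effect of a fixed threshold on spectral clustering when dimension and sample size are proportional. Our efficiency constants are Gaussian moment ratios of the kind found there. For matrices with independent entries, Lesieur et al. (2015) identified the Fisher information of an entrywise channel as the quantity governing low-rank estimation. A sample covariance matrix, however, is close in total variation to a Gaussian matrix with independent entries only when $J\gg n^3$ (Jiang and Li, 2015; Bubeck et al., 2016). In beamforming, Cheng et al. (2026) gave local minimax bounds for the loss in output quality caused by finite training data, a different criterion from ours.

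The aim of this paper is to find how far the theory of Zhang and Liu extends towards low SNR in the Gaussian white-noise model. We obtain the exact asymptotic information in the thresholded matrix for $J\gg n\log n$, and a lower bound for all $J\ge2n$. Under their own condition on $J$, we show in a spherical head that localization is guaranteed for $s\gg\tau$ and fails at $s=\tau$. For a single source, the first two conclusions above are reversed. The third has an exact counterpart: for $0<c<\sqrt2$, hard thresholding is twice as efficient as generalized thresholding.

Section 2 describes the procedures and Section 3 states the main results. Section 4 treats generalized thresholding, Section 5 evaluates the constants, and Section 6 discusses the scope of the results. The proofs are in Section 7. Limits are taken as $n\to\infty$, with $J$ and $s$ depending on $n$. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and $\tilde O$ for a bound up to powers of $\log n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The variable $\xi$ is standard normal, with density $\phi$ and distribution function $\Phi$.

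## 2. Methodology

We take the mean to be zero and the noise variance to be known and equal to one.

### 2.1 Thresholding

Let $\hat C=J^{-1}\sum_j\mathbf Y(t_j)\mathbf Y(t_j)^T$. For a fixed $c\ge0$ put

$$\lambda=c\sqrt{\log n},\qquad \tau=\lambda/\sqrt J,\qquad \hat C(\tau)=\big(\hat c_{ij}I(|\hat c_{ij}|\ge\tau)\big).$$

To standardize, let $Z=\sqrt J(\hat C-I_n)$ and $\eta(z)=zI(|z|\ge\lambda)$, and define the matrix $T$ by

$$T_{ii}=Z_{ii},\qquad T_{ij}=\eta(Z_{ij})\quad(i\ne j).$$

Then $\hat C(\tau)$ is a function of $T$. In all settings below it equals $I_n+T/\sqrt J$ with probability tending to one. Any estimator obtained from $\hat C(\tau)$ by further shrinkage, removal of negative eigenvalues or a fixed diagonal loading is also a function of $T$.

### 2.2 Beamforming

As in Condition (A2) of Zhang and Liu (2015), the lead fields are normalized so that $H_k^TH_k=nI_d$. Put $U_k=H_k/\sqrt n$ and $K_k=H_kH_k^T$. The neuronal activity index and its peak are

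$$\mathrm{NAI}_k=\frac1d\,\mathrm{tr}\Big\{\big[U_k^T\hat C(\tau)^{-1}U_k\big]^{-1}\Big\},\qquad \hat k=\arg\max_k\mathrm{NAI}_k .$$

The standard beamformer is the case $c=0$. The rules **ma** and **mi** use the value $c\in\{0,0.5,1,1.5,2\}$ that makes $\max_k\mathrm{NAI}_k$ largest and smallest, respectively.

## 3. Theory

We use the following conditions.

**(B1):** The vectors $\mathbf Y(t_j)$ are independent $N(0,C)$ with $C=I_n+sG$, where $s\ge0$ and $G$ is non-negative definite with entries bounded uniformly in $n$.

**(B2):** The numbers $p$ and $d$ are fixed. The sensor positions $z_1,\dots,z_n$ lie in a compact set, and their empirical distribution converges weakly to $\nu$. There are continuous kernels such that $(K_k)_{ij}=K_k(z_i,z_j)+o(1)$ and $G_{ij}=G(z_i,z_j)+o(1)$ uniformly. The kernels $K_1,\dots,K_p$ are distinct in $L^2(\nu\otimes\nu)$.

Condition (B1) allows several sources, correlated or not, and $s$ measures the SNR per sensor. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu\otimes\nu)$.

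### 3.1 Information in the thresholded covariance

Define

$$\kappa=E\,\eta(\xi)^2=2\lambda\phi(\lambda)+2\{1-\Phi(\lambda)\},\qquad N=n+\kappa n(n-1).$$

For $c>0$ we have $\kappa\sim c\sqrt{2\log(n)/\pi}\;n^{-c^2/2}$. Hence $N\sim\kappa n^2$ if $c\le\sqrt2$, and $N\sim n$ if $c>\sqrt2$. For symmetric matrices $A$ and $B$ let

$$X_n(A)=\frac{\mathrm{tr}(AT)}{\sqrt N},\qquad \langle A,B\rangle_n=\frac1N\Big(\sum_iA_{ii}B_{ii}+\kappa\sum_{i\ne j}A_{ij}B_{ij}\Big).$$

Let $P_s$ be the law of $T$.

**Theorem 1** *Under Condition (B1) and $J\ge2n$, we have:*

*(1) If $s^2N(J+n\log n)\to0$, the total variation distance between $P_s$ and $P_0$ tends to zero.*

*(2) If $J\gg n\log n$ and $s=(JN)^{-1/2}$, then $P_s$ and $P_0$ are mutually contiguous and*

$$\log\frac{dP_s}{dP_0}=\frac12X_n(G)-\frac14\langle G,G\rangle_n+o_p(1).$$

*Moreover, let $G_1,\dots,G_r$ be matrices as in (B1) whose inner products converge. Under $P_0$, the $X_n(G_j)$ are jointly asymptotically normal with mean zero and covariances $2\lim\langle G_j,G_l\rangle_n$.*

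A bounded factor in $s$ can be absorbed into $G$. The next theorem shows that for $c\le\sqrt2$ the beamformer works at exactly this scale.

**Theorem 2** *Assume (B1), (B2), $0\le c\le\sqrt2$, $J\gg n\log n$ and $sn\sqrt{\kappa J}\to a\in[0,\infty)$. Then $\hat k$ converges in law to $\arg\max_kX_k$, where $X$ is Gaussian with*

$$EX_k=a\langle K_k,G\rangle,\qquad \mathrm{cov}(X_k,X_l)=2\langle K_k,K_l\rangle .$$

*If there is one isotropic source ($G=K_k$) with $k$ uniform on $\{1,\dots,p\}$, no rule based on $T$ has a larger limiting probability of selecting $k$.*

**Remark 3** The limit depends on $c$ only through $a$. For $0<c\le\sqrt2$, thresholding therefore multiplies the SNR needed for a given local performance by $\kappa^{-1/2}\asymp n^{c^2/4}(\log n)^{-1/4}$. For $c>\sqrt2$, the likelihood ratio depends asymptotically on the diagonal alone, and the loss is at least of order $\sqrt n$. By contiguity, no processing of $T$ can distinguish two locations consistently while $s\sqrt{JN}$ stays bounded.

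### 3.2 Beamformer analysis in a spherical head

Above the scale of Theorem 1, thresholding also creates a bias. We exhibit it in the spherical model of Sarvas (1987). A radial magnetometer at $z$, with $|z|=1$, responds to a dipole $\mathbf m$ at $r$ in proportion to $\mathbf m\cdot(z\times r)/|z-r|^3$. Radial dipoles are silent, so $d=2$.

**(B3):** The sensors are radial magnetometers whose empirical distribution tends to the uniform law on the unit sphere. The matrices $H_k$ are the normalized tangential lead fields. There is one source, at $r_1$, where $0<|r_1|<R<1$. The matrix $G$ is the multiple of $H_1\Sigma H_1^T$ with $\max_iG_{ii}=1$, for a fixed non-negative definite $\Sigma\ne0$.

A *$\delta$-grid* is a fixed finite subset of $\{0<|r|\le R\}$ that contains $r_1$ and comes within $\delta$ of every point of that ball. We say that the beamformer *finds* the source if $P(\hat k=1)\to1$, and *misses* it if $P(|r_{\hat k}-r_1|>\delta)\to1$.

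**Theorem 4** *Assume (B1), (B3) and $J\gg n^4\log n$. There is $\delta>0$, depending only on $r_1$, $\Sigma$ and $R$, such that on every $\delta$-grid we have:*

*(1) If $c=0$, the source is found when $s\gg1/(n\sqrt J)$.*

*(2) If $c>0$, the source is found when $s\gg\tau$.*

*(3) If $0<c\le\sqrt2$, the source is found when $(JN)^{-1/2}\ll s\ll\tau/\log n$, and missed when $\tau/\log n\ll s\le\tau$.*

*(4) If $c>\sqrt2$, the source is missed when $(nJ)^{-1/2}\ll s\le\tau$.*

**Corollary 5** *In the setting of Theorem 4, let $(nJ)^{-1/2}\ll s\le0.4\sqrt{\log(n)/J}$. Then* **ma** *finds the source and* **mi** *misses it.*

**Remark 6** For every $c>0$, the order $\tau$ in part (2) cannot be lowered. It exceeds the order in part (1) by a factor $n\sqrt{\log n}$. Part (3) shows that accuracy is not monotone in the SNR. Refining the grid does not remove the failures. Neither does a fixed diagonal loading, which only changes the constant $b$ in (7.5) below.

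## 4. Other thresholding rules

Generalized thresholding (Rothman et al., 2009) replaces $\hat c_{ij}$ by $\hat c_{ij}\{1-(\tau/|\hat c_{ij}|)^{\delta_0}\}_+$ for a fixed $\delta_0>0$. Soft thresholding is the case $\delta_0=1$, and Zhang and Liu (2015) mainly used $\delta_0=4$.

**Theorem 7** *Assume (B1), (B2), $0<c<\sqrt2$, $J\gg n^4\log n$ and $sn\sqrt{\kappa J}\to a\in[0,\infty)$. For every $\delta_0>0$, the peak under generalized thresholding has the limit law of Theorem 2 with $a$ replaced by $a/\sqrt2$.*

At the same $c$, each of these rules thus needs twice as many time points as hard thresholding.

## 5. Numerical results

The ratio $N/n^2$ compares $N$ with its value without thresholding. The table evaluates it for two array sizes used by Zhang and Liu (2015). These are values of the formula, not simulation results.

| | $c=0.5$ | $c=1$ | $c=1.5$ | $c=2$ |
|---|---|---|---|---|
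| $n=102$ | 0.77 | 0.21 | 0.025 | 0.010 |
| $n=306$ | 0.70 | 0.13 | 0.0082 | 0.0033 |

## 6. Discussion and Conclusion

Thresholding harms the localization of a weak source in two ways. First, the evidence for the source is spread over many small covariances, and most of it is discarded. Second, once $s\gg\tau/\log n$, the off-diagonal signal that survives is concentrated on the sensors where the field is largest. A more superficial dipole fits this narrower pattern better than the true one does.

These results do not contradict the simulations of Zhang and Liu (2015). Their largest gains occurred for two perfectly correlated sources, where the standard beamformer is itself biased and a second bias may offset the first. Theorem 1 covers correlated sources, but Theorem 4 concerns a single source.

We have not treated $J<2n$, temporally dependent data, an estimated noise level or a growing grid. The bias is proved for sensors covering the whole sphere. For another array, the same proof applies once the conclusions of Lemma 12 have been checked.

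## 7. Proofs

For the proof of Theorem 1, put $\epsilon=N^{-1/2}$, $X=X_n(G)$ and $v=\langle G,G\rangle_n=O(1)$. Note that $\epsilon\le n^{-1/2}$ and $\kappa n^2\epsilon^2\le2$. For $0\le h\le1$, let $E_h$ denote expectation when $s=h\epsilon/\sqrt J$. We need two lemmas.

**Lemma 8** *Let $c>0$ and $J\ge2n$. Uniformly in $h$:*

*(i) If $0\le f(z)\le1+z^2$ and $i\ne j$, then $E_hf(Z_{ij})=(1+o(1))Ef(\xi)+o(\kappa)$.*

*(ii) $E_hX=hv+o(1)$ and $\mathrm{var}_hX=2v+o(1)$.*

**Proof** Fix distinct $i,j,k,l$, and let a prime denote the corresponding $4\times4$ principal submatrix. The likelihood ratio of these four sensors against $h=0$ is $e^{\alpha+x}$, where

$$x=\tfrac12\mathrm{tr}(BZ'),\qquad B=\sqrt J\,(I_4-C'^{-1})=h\epsilon G'+O(\epsilon^2),\qquad \alpha=O(\epsilon^2).$$

By Bernstein's inequality, the event that an entry of $Z'$ exceeds $\log n$ in modulus has probability smaller than every power of $1/n$, for each $h$. Since $Z'$ has bounded moments, this event is negligible below. Outside it, $x=\tilde O(\epsilon)$.

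Let $y_i\in\mathbb R^J$ be the record of sensor $i$. When $h=0$, the entries $Z_{ij}$ and $Z_{ik}$ are independent $N(0,\hat c_{ii})$ given $y_i$. If $|Z_{ii}|\le\log n$, this normal density is $(1+o(1))\phi$ on $[-\log n,\log n]$. This proves (i). It also gives $\kappa_0:=E_0T_{ij}^2\sim\kappa$ and

$$E_0|T_{ij}|=O(\kappa),\qquad E_0|T_{ij}T_{ik}|+E_0|T_{ij}T_{kl}|=O(\kappa^2).$$

Now expand $e^x$. The null law is invariant under a change of sign of any sensor, and $\eta$ is odd. So a product of entries of $T$ and $Z$ has null mean zero unless each index occurs an even number of times. Rotation invariance in $\mathbb R^J$ gives $E_0[T_{ij}y_iy_j^T]=\kappa_0J^{-1/2}I_J$, whence $E_0[T_{ij}T_{kl}Z_{ik}Z_{jl}]=\kappa_0^2/J$. Expanding to first, zeroth and second order respectively, we obtain

$$\begin{aligned}
E_hT_{ij}&=h\epsilon\kappa G_{ij}+o(\epsilon\kappa),\\
E_hT_{ij}T_{ik}&=\tilde O(\epsilon\kappa^2),\\
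E_hT_{ij}T_{kl}&=h^2\epsilon^2\kappa^2G_{ij}G_{kl}+o(\epsilon^2\kappa^2).
\end{aligned}$$

Together with $E_hT_{ii}=h\epsilon G_{ii}$, the first line gives the mean of $X$. The off-diagonal part of $X$ has variance

$$2\epsilon^2\kappa\sum_{i\ne j}G_{ij}^2+o(\epsilon^2\kappa n^2)+\tilde O(n^3\epsilon^3\kappa^2)+o(n^4\epsilon^4\kappa^2).$$

The three error terms vanish, the middle one being $\tilde O(\sqrt\kappa)$. Since $\mathrm{cov}_h(Z_{ii},Z_{jj})=2C_{ij}^2$, the diagonal part has variance $2\epsilon^2\sum_iG_{ii}^2+o(1)$. Finally, $\kappa n$ tends to $0$ or $\infty$. One of the two variances therefore vanishes, and so does the covariance of the two parts. ∎

The next lemma bounds the Fisher information of $T$. The idea is to write the score as the divergence of a vector field, and to remove a part of that field which moves only discarded entries.

**Lemma 9** *Let $c>0$ and $J\ge2n$. Let $\ell_h$ be the conditional expectation, given $T$, of the score for $h$. With $\zeta=n\log(n)/J$ and $\zeta'=\zeta+\sqrt\zeta$, we have, uniformly in $h$,*

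$$E_h\ell_h^2\le v/2+o(1)+O(\zeta').$$

**Proof** In the coordinates $(S_{ij})_{i\le j}$, the matrix $S=\hat C$ has density $e^{-\Psi}$ on the positive definite cone, where

$$\Psi(S)=\tfrac J2\mathrm{tr}(C^{-1}S)-\tfrac{J-n-1}2\log\det S+\text{const}.$$

For a field $F(S)$ of symmetric matrices, put $\mathcal LF=-e^{\Psi}\sum_{i\le j}\partial_{ij}(F_{ij}e^{-\Psi})$. This is the operator of the Stein–Haff identity (Haff, 1979). Two integrations by parts give the standard formula

$$E_h(\mathcal LF)^2=\tfrac{J-n-1}2E_h\mathrm{tr}\{(S^{-1}F)^2\}+E_h\mathrm{tr}\{(\nabla F)^2\}, \tag{7.1}$$

where $\nabla F$ is the Jacobian. For large $n$ the density vanishes to high order at the boundary, so no boundary terms arise. By smoothing, (7.1) holds for locally Lipschitz $F$ such that $F$ and $\nabla F$ grow polynomially.

*Reduction of the score.* Let $\Delta=\epsilon G/\sqrt J$, so that $C=I_n+h\Delta$. Put $A=\Delta C^{-1}$, which is symmetric, and $V=(AS+SA)/2$. Since $\sum_{i\le j}\partial_{ij}V_{ij}=(n+1)\mathrm{tr}(A)/2$,

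$$\mathcal LV=\tfrac J2\{\mathrm{tr}(C^{-1}\Delta C^{-1}S)-\mathrm{tr}(C^{-1}\Delta)\},$$

which is the score. Define

$$g(z)=\min\{1,e^{(z^2-\lambda^2)/2}\},\qquad \Gamma_{ii}=1,\quad \Gamma_{ij}=g(Z_{ij})\ \ (i\ne j),\qquad F_{ij}=\Gamma_{ij}V_{ij}.$$

The field $V-F$ has zero diagonal. For $i<j$, the function $(V-F)_{ij}e^{-\Psi}$ is absolutely continuous in $S_{ij}$ and vanishes when $|Z_{ij}|\ge\lambda$. On the remaining interval, $T$ does not depend on $S_{ij}$. Integrating in $S_{ij}$ first, we get $E_h[\varphi(T)\mathcal L(V-F)]=0$ for every bounded measurable $\varphi$. Hence

$$\ell_h=E_h[\mathcal LF\mid T],\qquad E_h\ell_h^2\le E_h(\mathcal LF)^2 .$$

*Evaluation of (7.1).* We have $\|C\|=O(1)$ and $\|C^{-1}\|\le1$, so each row of $A$ has length $O(\epsilon\sqrt{n/J})$. Also, $V-\Delta=\{A(S-C)+(S-C)A\}/2$. Fix $K$. Bernstein's inequality and the Gaussian bound on the smallest singular value (Vershynin, 2012, Corollary 5.35) show that, with probability $1-O(n^{-K})$,

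$$JV_{ij}^2\le\epsilon^2\{G_{ij}^2+O(\zeta')\}\ \text{ for all }i,j,\qquad \|S^{-1}\|\le1+O(\sqrt{n/J}). \tag{7.2}$$

The integrands in (7.1) have second moments bounded by a fixed power of $n$. For large $K$, the exceptional event therefore contributes $o(1)$.

The first integrand is at most $\frac J2\|S^{-1}\|^2\sum_{i,j}\Gamma_{ij}^2V_{ij}^2$. The second is at most the squared Hilbert–Schmidt norm of $\nabla F$, taken with respect to the Frobenius inner product. Write $\nabla F=D_1+D_2$, where $D_1$ comes from differentiating $\Gamma$ and $D_2$ from differentiating $V$. The operator $D_1$ is diagonal, and

$$\|D_1\|_{HS}^2=\tfrac J2\sum_{i\ne j}V_{ij}^2\,g'(Z_{ij})^2,\qquad \|D_2\|_{HS}^2=O(\epsilon^2n/J)\sum_{i,j}\Gamma_{ij}^2 .$$

Since $(ze^{z^2/2})'=(1+z^2)e^{z^2/2}$, direct integration gives $E\{g(\xi)^2+g'(\xi)^2\}=\kappa$. Lemma 8(i) then gives $E_h\|D_2\|^2_{HS}=O(n/J)$. Using (7.2), Lemma 8(i) and the Cauchy–Schwarz inequality for the cross term, we conclude that

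$$E_h(\mathcal LF)^2\le\frac{\epsilon^2}2\Big(\sum_iG_{ii}^2+\kappa\sum_{i\ne j}G_{ij}^2\Big)+o(1)+O(\zeta').\qquad∎$$

**Proof of Theorem 1.** When $c=0$, the Wishart formulas give $E_hX=hv$, $\mathrm{var}_hX=2\,\mathrm{tr}\{(GC)^2\}/n^2=2v+o(1)$ and $E_h\ell_h^2\le v/2$. So Lemmas 8(ii) and 9 hold for all $c\ge0$.

For (1), take $h=s\sqrt{JN}$. The total variation distance is at most

$$\int_0^h(E_u\ell_u^2)^{1/2}du=O(h\sqrt{1+\zeta})\to0 .$$

For (2), we have $\zeta\to0$. Since $\mathrm{cov}_h(\ell_h,X)=dE_hX/dh$,

$$\int_0^1E_h\Big\{\ell_h-\frac{X-E_hX}2\Big\}^2dh\le\frac v2+\frac v2-(E_1X-E_0X)+o(1)=o(1). \tag{7.3}$$

Fix $K$, and let $\varphi(T)$ be bounded by one and vanish when $|X|>K$. Then

$$\frac d{dh}E_h\big[\varphi e^{-hX/2+h^2v/4}\big]=E_h\big[\varphi e^{-hX/2+h^2v/4}(\ell_h-X/2+hv/2)\big].$$

By (7.3) and Lemma 8(ii), the integral of the right side over $[0,1]$ tends to zero, uniformly in $\varphi$. Therefore

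$$E_0\Big[I(|X|\le K)\,\Big|\frac{dP_s}{dP_0}-e^{X/2-v/4}\Big|\Big]\to0. \tag{7.4}$$

As $X$ is tight under both laws, (7.4) gives the expansion and mutual contiguity.

Let $W$ be a subsequential limit in law of $(X_n(G_j))_{j\le r}$ under $P_0$. Apply (7.4) to $G=\sum_ja_jG_j$ with $a_j\ge0$. Letting $n\to\infty$ and then $K\to\infty$, we find

$$E\exp\Big(\frac12\sum_ja_jW_j\Big)=\exp\Big(\frac14\sum_{j,l}a_ja_l\lim\langle G_j,G_l\rangle_n\Big).$$

A Laplace transform that is finite on an open set determines the law. Hence $W$ is the stated Gaussian vector. ∎

**Proof of Theorem 2.** We work first under $P_0$, and begin by showing that $\|T\|=O_p(\sqrt{n\log n})$.

The off-diagonal part of $T$ is four times the average, over all subsets $\mathcal I$ of sensors, of the block $T_{\mathcal I,\mathcal I^c}$ padded with zeros. Given the sensors outside $\mathcal I$, the rows of this block are centred and i.i.d. Each row is obtained by applying $\eta$ to the coordinates of a Gaussian vector, whose correlation matrix $\Omega$ is a submatrix of the sample correlation matrix. Entrywise powers of $\Omega$ have norm at most $\|\Omega\|$. The Hermite expansion therefore bounds the norm of the row covariance by $\|\Omega\|\max_{j\notin\mathcal I}\hat c_{jj}$, which has bounded mean.

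For a matrix $B$ of size at most $n\times n$ with independent rows $B_i$ of common second moment matrix $\Theta$, Vershynin (2012, Theorem 5.48) gives

$$E\|B\|\le\sqrt{n\|\Theta\|}+O\Big(\sqrt{\log(n)\,E\max_i|B_i|^2}\Big).$$

The row lengths and the diagonal of $T$ are bounded by $\|Z\|$, and $E\|Z\|^2=O(n)$. This proves the bound on $\|T\|$.

Put $\mathcal E=T/\sqrt J$ and $\omega=\sqrt{N/J}/n$. Then $\|\mathcal E\|=o_p(1)$ and $\|\mathcal E\|_F=O_p(n\omega)$. Hence

$$(I_n+\mathcal E)^{-1}=I_n-\mathcal E+Q,\qquad Q=\mathcal E^2(I_n+\mathcal E)^{-1},\qquad \|Q\|_F=o_p(n\omega).$$

The law of $Q$ is invariant under signed permutations of the sensors. Let $u$ and $w$ have entries $O(n^{-1/2})$, and put $\bar q=\mathrm{tr}(Q)/n=o_p(1)$. Given the orbit of $Q$, the variable $u^TQw$ has mean $\bar q\,u^Tw$ and variance $O(\|Q\|_F^2/n^2)$. Indeed, the signs make the off-diagonal terms orthogonal, and the diagonal terms form a linear permutation statistic.

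It follows that $U_k^TQU_k=\bar qI_d+o_p(\omega)$. The entries $T_{ij}$, $i\le j$, are centred and uncorrelated, so $U_k^T\mathcal EU_k=O_p(\omega)$. Inverting the $d\times d$ matrix in the index, we get

$$\mathrm{NAI}_k=(1+\bar q)^{-1}+\frac\omega d\{X_n(K_k)+o_p(1)\}.$$

By contiguity this also holds under $P_s$. For $c\le\sqrt2$, the inner products $\langle\cdot,\cdot\rangle_n$ converge to $\langle\cdot,\cdot\rangle$. Theorem 1 and Le Cam's third lemma give the limit of $(X_n(K_k))_k$. Ties have probability zero in the limit because the kernels are distinct.

For the last claim, let $L_k$ be the likelihood ratio when $G=K_k$. A rule $\tilde k$ succeeds with probability $p^{-1}E_0L_{\tilde k}\le p^{-1}E_0\max_kL_k$. Since $\langle K_k,K_k\rangle=d$, we have $\log L_k=aX_n(K_k)/2-a^2d/4+o_p(1)$. Thus $L_{\hat k}=\max_kL_k+o_p(1)$. The $L_k$ are uniformly integrable by contiguity, so $\hat k$ attains the bound in the limit. ∎

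To prove Theorem 4 we need three more lemmas. From now on, $\theta=s\sqrt J$.

**Lemma 10** *Assume (B1), $J\gg n^4\log n$ and $\theta=O(\sqrt{\log n})$. Let $W$ be symmetric with independent centred normal entries, of variance one off the diagonal and two on it. The total variation distance between the laws of $Z$ and $\theta G+W$ tends to zero.*

**Proof** We have $Z=\theta G+C^{1/2}Z_0C^{1/2}$, where $Z_0$ has the null law. As $J\gg n^3$, the distance between $Z_0$ and $W$ tends to zero (Jiang and Li, 2015; Bubeck et al., 2016). Relative to that of $W$, the covariance operator of $C^{1/2}WC^{1/2}$ is $B\mapsto CBC$. Its Hilbert–Schmidt distance from the identity is $O(\sqrt n\|C-I_n\|_F)=O(n^{3/2}\theta/\sqrt J)\to0$. So the distance between these two Gaussian laws also vanishes. ∎

**Lemma 11** *Let $c>0$. The function $m(\mu)=E\,\eta(\xi+\mu)$ is odd and increasing. For large $n$ and $0\le\mu'<\mu\le\lambda$:*

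*(i) $m(\mu)\ge\kappa\mu/2$.*

*(ii) $m(\mu')/m(\mu)\le\exp\{-(\mu-\mu')(\lambda-\mu)\}$.*

*(iii) $E\,\eta(\xi+\mu)^2\le\kappa+3\lambda m(\mu)$.*

*(iv) $m(\mu)\sim\kappa\sinh(\lambda\mu)/\lambda$, uniformly while $\lambda\mu$ is bounded.*

**Proof** The first assertion holds because $\eta$ is odd and non-decreasing. We have

$$m(\mu)=2e^{-\mu^2/2}\int_\lambda^\infty z\phi(z)\sinh(z\mu)\,dz .$$

As $\sinh(z\mu)/z$ increases in $z$, we get $m(\mu)\ge\kappa e^{-\lambda\mu/2}\sinh(\lambda\mu)/\lambda\ge\kappa\mu/2$, which is (i). Part (ii) follows from $\sinh(z\mu')/\sinh(z\mu)\le e^{-z(\mu-\mu')}$.

For (iii), the second moment is the same integral with $z^2\cosh(z\mu)$ in place of $z\sinh(z\mu)$, and $\cosh\le1+\sinh$. For $z\ge2\lambda$, the logarithmic derivative of $z\phi(z)\sinh(z\mu)$ is at most $2/z-z+\mu\le-1$. So the mean of $z$ under this weight is at most $2\lambda+1\le3\lambda$.

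Part (iv) holds because, under the density $2z^2\phi(z)/\kappa$ on $[\lambda,\infty)$, the excess $z-\lambda$ has an exponential tail of scale $O(1/\lambda)$. ∎

**Lemma 12** *Assume (B3), and let $K_r$ be the limiting kernel at location $r$.*

*(i) $\langle K_r,G\rangle<\langle K_{r_1},G\rangle$ for $r\ne r_1$.*

*(ii) There are a point $r_*$ with $|r_1|<|r_*|<R$ and constants $\delta,\gamma>0$ and $a_0\in(0,1)$ with the following property. If $|r-r_*|\le\delta$ and $|r'-r_1|\le\delta$, then*

$$\mathrm{sign}(G)(K_r-K_{r'})\ge\gamma\ \text{ on }\{|G|\ge a_0\},\qquad \int(K_r-K_{r'})(z,z)\,G(z,z)\,d\nu\ge\gamma .$$

**Proof** The kernel $K_r$ is the orthogonal projection onto the fields of dipoles at $r$. A nonzero field of this kind extends to a harmonic function on $\mathbb R^3\setminus\{r\}$ that vanishes at infinity and is singular at $r$. The extension is determined by its values on the sphere. Distinct locations therefore share no nonzero field, which gives (i).

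For (ii), put $r_1$ on the positive polar axis. Describe $z$ by its height $u\in[-1,1]$ and its horizontal unit direction $e$. At radius $\rho$ on that axis, let $\beta=2\rho/(1+\rho^2)$, which increases with $\rho$. Then

$$K_r(z,z')=2\sqrt{f_\beta(u)f_\beta(u')}\;e^Te',\qquad f_\beta(u)\propto\frac{1-u^2}{(1-\beta u)^3},$$

where $f_\beta$ is a probability density with respect to $du/2$. Now let $\beta$ correspond to $r_1$. In a suitable tangential basis, $G(z,z')\propto\sqrt{f_\beta(u)f_\beta(u')}\,e^T\Sigma e'$.

Substitute $w=(u-\beta)/(1-\beta u)\in[-1,1]$. This gives

$$f_\beta\propto(1-w^2)(1+\beta w),\qquad du\propto\frac{dw}{(1+\beta w)^2},\qquad \partial_\beta\log f_\beta(u)=\frac{3(w-\bar w)}{1-\beta^2}.$$

Here $\bar w$ is the mean of $w$ under the weight $(1-w^2)/(1+\beta w)$, so $\bar w<0$. The unique maximizer $u_*$ of $f_\beta$ has $w>0$. Also, $f_\beta^2\,du\propto(1-w^2)^2dw$ is symmetric in $w$. Consequently $\partial_\beta f_\beta(u_*)>0$ and $\int f_\beta\,\partial_\beta f_\beta\,du>0$. For $\beta_*$ slightly larger than $\beta$, we therefore have

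$$f_{\beta_*}(u_*)>f_\beta(u_*),\qquad \int f_{\beta_*}f_\beta\,du>\int f_\beta^2\,du .$$

Let $r_*$ be the axial point corresponding to $\beta_*$. On the set $\{|G|=1\}$ we have $u=u'=u_*$ and $e'=\pm e$, with $e^Te'=\mathrm{sign}(G)$. So the first inequality gives $\mathrm{sign}(G)(K_{r_*}-K_{r_1})>0$ on that set. The second makes the integral in (ii) positive for the pair $(r_*,r_1)$. Continuity and compactness complete the proof. ∎

**Proof of Theorem 4.** Take $\delta$ from Lemma 12.

*Parts (1) and (2).* Let $\mathrm{NAI}^0_k$ be the index computed from $C$. We have $(U_k^TC^{-1}U_k)^{-1}\le U_k^TCU_k$, with equality for $k=1$. By Lemma 12(i), there is $\gamma_1>0$ such that

$$\mathrm{NAI}^0_1/\mathrm{NAI}^0_k\ge1+\gamma_1\min(1,ns),\qquad k\ne1 .$$

The matrix $J(U_k^T\hat C^{-1}U_k)^{-1}$ is Wishart with $J-n+d$ degrees of freedom and scale $(U_k^TC^{-1}U_k)^{-1}$ (Muirhead, 1982, Theorem 3.2.11). For $c=0$, ratios of indices thus have relative error $O_p(J^{-1/2})$. This proves (1).

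For $c>0$, we have $\|\hat C(\tau)-\hat C\|\le n\tau$ and $C\ge I_n$, so

$$\|C^{-1/2}\hat C(\tau)C^{-1/2}-I_n\|\le n\tau+O_p(\sqrt{n/J}).$$

The index is monotone and homogeneous in the covariance. Its relative error is therefore $O_p(n\tau)$, which is $o_p(\min(1,ns))$ when $s\gg\tau$. This proves (2).

*An expansion for parts (3) and (4).* Here $\theta\sqrt N\to\infty$ and $\theta\le\lambda$. By Lemma 10 we may take $Z=\theta G+W$. The matrix $\bar T=ET$ has diagonal entries $\theta G_{ii}$ and off-diagonal entries $m(\theta G_{ij})$. Put $M=\sum_{i,j}|\bar T_{ij}|=O(n^2\lambda)$. Lemma 11(i) and (iii) give

$$M\gtrsim\theta N\gg\sqrt N,\qquad E\|T\|_F^2=O(N+\lambda M).$$

For $b$ bounded away from zero and infinity and $\|\mathcal E\|\to0$, the index computed from $bI_n+\mathcal E$ is

$$b+\frac{\mathrm{tr}(K_k\mathcal E)}{dn}+O(\|\mathcal E\|^2). \tag{7.5}$$

Apply this with $b=1$ and $\mathcal E=T/\sqrt J$. By independence of the entries, $\mathrm{tr}(K_kT)$ has variance $O(N+\lambda M)=o(M^2)$. Since $N\le n^2$ and $J\gg n^4\log n$, we also have $n\|T\|_F^2/\sqrt J=o_p(M)$. Hence

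$$dn\sqrt J\,(\mathrm{NAI}_k-1)=\mathrm{tr}(K_k\bar T)+o_p(M). \tag{7.6}$$

Note that $\lambda\theta=c^2(s/\tau)\log n$. We distinguish three cases.

*Case A: $c\le\sqrt2$ and $\lambda\theta\to0$.* Here $\kappa n\to\infty$. Lemma 11(iv) gives $M\asymp\kappa\theta n^2$ and $\mathrm{tr}(K_k\bar T)=\kappa\theta n^2\{\langle K_k,G\rangle+o(1)\}$. By Lemma 12(i), the source is found.

In the other two cases, choose a grid point $r_k$ within $\delta$ of $r_*$. Let $r_l$ be any grid point within $\delta$ of $r_1$. By (7.6), the source is missed if $\mathrm{tr}\{(K_k-K_l)\bar T\}\gtrsim M$ for all such $l$. By Lemma 12(ii), the diagonal terms of this trace sum to at least a positive constant times $\sum_i|\bar T_{ii}|\asymp n\theta$.

*Case B: $c>\sqrt2$ and $\lambda\theta=O(1)$.* By Lemma 11(iv), the off-diagonal part of $M$ is $O(\kappa\theta n^2)=o(n\theta)$. So the source is missed.

*Case C: $c>0$ and $\lambda\theta\to\infty$.* Fix $a_0<a_1<a_2<1$. The fraction of pairs with $|G_{ij}|\ge a_2$ is bounded away from zero, so $M\gtrsim n^2m(a_2\theta)$. By Lemma 11(ii),

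$$\frac{m(a_1\theta)}{m(a_2\theta)}\le\exp\{-(a_2-a_1)(1-a_2)\lambda\theta\}\to0 .$$

Off-diagonal pairs with $|G_{ij}|<a_1$ therefore contribute $o(M)$. For large $n$, Lemma 12(ii) shows that every other off-diagonal pair contributes at least $\gamma|\bar T_{ij}|/2$ to the trace. So the source is missed.

Cases A and C prove (3). Cases B and C prove (4), by passing to subsequences. ∎

**Proof of Corollary 5.** Write $M_c$ for $M$ at level $c$, and put $\Pi_c=dn\sqrt J(\max_k\mathrm{NAI}_k-1)$. Applying (7.5) with $T=\theta G+W$ gives $\Pi_0=\theta n^2\{\langle K_1,G\rangle+o_p(1)\}$.

For $c\ge0.5$, (7.6) gives $\Pi_c=O_p(M_c)$. Moreover, $m(\theta)=o(\theta)$. When $\lambda\theta\le1$, this follows from Lemma 11(iv). Otherwise it follows from the bound $m(\theta)\le E\{|\xi+\theta|I(|\xi|\ge0.1\sqrt{\log n})\}$, which is at most a negative power of $n$. Hence $M_c=o(\theta n^2)$. With probability tending to one, **ma** selects $c=0$ and finds the source, while **mi** selects some $c>0$.

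If $\theta\sqrt{\log n}\to\infty$, every such $c$ misses the source by Case C. Suppose instead that $\theta\sqrt{\log n}=O(1)$, and let $c\in\{0.5,1\}$. The matrix $B$ with entries $\kappa\sinh(\lambda\theta G_{ij})/\lambda$ is non-negative definite by the Schur product theorem. By Lemma 11(iv), $\sum_{i,j}|\bar T_{ij}-B_{ij}|=o(\kappa\theta n^2)$. Since $K_1\ge\gamma_2G$ for some $\gamma_2>0$,

$$\mathrm{tr}(K_1B)\ge\gamma_2\,\mathrm{tr}(GB)\gtrsim\kappa\theta n^2\gg n\theta .$$

Thus $\Pi_c/(n\theta)\to\infty$ in probability, whereas $\Pi_2=O_p(n\theta)$. So **mi** selects $c=1.5$ or $c=2$, and misses by Case B. A subsequence argument completes the proof. ∎

**Proof of Theorem 7.** By Lemma 10, take $Z=\theta G+W$. Write the estimator as $(1-\tau^{\delta_0})I_n+T^*/\sqrt J$. Off the diagonal, $T^*_{ij}=\psi(Z_{ij})$, where $\psi(z)=z\{1-(\lambda/|z|)^{\delta_0}\}_+$. For $y\ge0$ we have $\psi(\lambda+y)=\delta_0y\{1+O(y/\lambda)\}$ and $\phi(\lambda+y)=\phi(\lambda)e^{-\lambda y-y^2/2}$. Hence

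$$\alpha_1:=E\,\xi\psi(\xi)\sim\frac{2\delta_0\phi(\lambda)}\lambda,\qquad \alpha_2:=E\,\psi(\xi)^2\sim\frac{4\delta_0^2\phi(\lambda)}{\lambda^3},\qquad \frac{\alpha_1^2}{\alpha_2}\sim\frac\kappa2 .$$

Since $\lambda\theta\to0$, the independent off-diagonal entries have means $\alpha_1\theta G_{ij}(1+o(1))$, variances $\alpha_2(1+o(1))$ and fourth moments $O(\alpha_2)$.

On the diagonal, Taylor expansion gives $T^*_{ii}=b_nZ_{ii}+O(Z_{ii}^2/\sqrt J)$ with a common constant $b_n\to1$. The diagonal thus contributes $O_p(\sqrt n+n\theta)$ to $\mathrm{tr}(K_kT^*)$. This is $o_p(n\sqrt{\alpha_2})$ because $c<\sqrt2$.

By Lyapunov's theorem, the variables $\mathrm{tr}(K_kT^*)/(n\sqrt{\alpha_2})$ are jointly asymptotically normal. Their limiting covariances are $2\langle K_k,K_l\rangle$, and their limiting means are

$$\lim\frac{\alpha_1\theta n}{\sqrt{\alpha_2}}\,\langle K_k,G\rangle=\frac a{\sqrt2}\langle K_k,G\rangle .$$

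Finally, $n\|T^*\|_F^2/\sqrt J=O_p(n^3\alpha_2/\sqrt J)=o_p(n\sqrt{\alpha_2})$, so the remainder in (7.5) is negligible. ∎
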